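# Local Update Diversity Is the Statistical Price of Adaptive Weighted Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated algorithms choose aggregation weights after seeing the clients' updates. Zeng et al. observed that one such rule, which minimizes the norm of the aggregate, raises both local update diversity (LUD) and test accuracy, and they asked for a theory linking the two. We determine this link for smooth convex losses, up to logarithmic factors and independently of the dimension. For arbitrary data-dependent weights and any number of local steps, overfitting is controlled by the classical stability bound multiplied by the LUD-weighted length of the training path. For the min-norm rule with $n$ samples per client and LUD at most $\delta$, the optimally tuned worst-case excess risk relative to the Pareto front is $\tilde\Theta\big(\sqrt{\min\{\delta,n^{1/3}\}/n}\big)$. In the worst case, diversity therefore harms generalization. The lower bound holds at every round and allows any number of local steps. On the same instance, fixed weights attain $O(n^{-1/2})$.

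## 1 Introduction

Federated averaging (FedAvg) combines local updates with weights fixed before training (McMahan et al., 2017). A natural response to heterogeneous clients is to recompute the weights in every round. FedAWARE (Zeng et al., 2025) uses the weights that make the aggregated update shortest. With one local step and no memory, this is the multiple-gradient descent algorithm (MGDA) of multi-objective optimization (Fliege and Svaiter, 2000; Désidéri, 2012).

Zeng et al. relate the test performance of this rule to *local update diversity*, the ratio between the size of the local updates and the size of their aggregate. Their experiments associate larger diversity with better generalization. They leave the theoretical relationship open and suggest algorithmic stability as a tool. The usual stability argument does not apply, because changing one sample can change all later weights. We therefore ask: *how much can adaptive weights overfit, and is diversity the quantity that decides it?*

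We answer this question for smooth convex losses. Let $\tau$ be the sum of the server's step sizes. With fixed weights, overfitting is at most of order $\tau/n$. We show that adaptive weights multiply this by the LUD-weighted path length (Theorem 4.1). For the min-norm rule this gives excess risk $\tilde O(\sqrt{\delta/n})$ when diversity is at most $\delta$, and $\tilde O(n^{-1/3})$ without any restriction (Theorem 4.2).

Both rates are tight (Theorem 4.3). We construct convex clients on which the min-norm rule computes an error-correcting checksum of one client's sample, uses it to overfit that client, and stalls. Thus diversity measures the cost of adaptivity, and it acts in the direction opposite to the one proposed.

## 2 Preliminaries & Related Works

Client $i\in[N]$ holds $n\ge2$ independent samples from $\mathcal D_i$, independently of the other clients. Its population loss is $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi)$ and its training loss is $\hat f_i$. For $\lambda$ in the simplex $\Delta_N$, write $f_\lambda=\sum_i\lambda_if_i$, and define $\hat f_\lambda$ likewise.

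The min-norm rule does not target a prescribed mixture. We evaluate it by the **Pareto excess risk**
$$
\mathcal E(x)=\min_{\lambda\in\Delta_N}\big[f_\lambda(x)-\min f_\lambda\big].
$$
For every $u$ we have $\mathcal E(x)\ge\min_i[f_i(x)-f_i(u)]$. A lower bound on $\mathcal E$ applies to every choice of global objective.

The symbols $\lesssim$, $\tilde O$ and $\tilde\Omega$ hide absolute constants and powers of $\log(Nn)$. They never hide the dimension.

**Adaptive weighting.** Hu et al. (2022) brought MGDA to federated learning, and Xin et al. (2022) found empirically that such methods need not beat fixed weights. The closest theory is that of Chen et al. (2023), who analyze the stability of a stochastic variant of MGDA. Their bounds on population Pareto stationarity are $n^{-1/6}$ in general, and $n^{-1/2}$ for strongly convex losses with slowly changing weights. They suggest that avoiding gradient conflicts may obstruct the $n^{-1/2}$ rate. We prove such an obstruction for excess risk and find its size.

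Recent work studies the convergence of stochastic MGDA and the regularity of its direction (Chen, 2026; Huang and Chen, 2026). Uniform bounds over weightings depend on the complexity of the hypothesis class (Mohri et al., 2019; Súkeník and Lampert, 2022). Yin et al. (2018) link gradient diversity to the stability of mini-batch SGD, whose sampling does not depend on the data.

**Generalization in convex learning.** Our upper bounds use several known tools:

- Maurey's sampling argument (Pisier, 1981) and description-length bounds for adaptive analysis (Dwork et al., 2015);
- the self-bounding property of smooth losses (Srebro et al., 2010) and the Bregman decomposition of Carmon et al. (2023);
- recursive regularization (Allen-Zhu, 2018; Foster et al., 2019);
- the averaging of MGDA weights in Fliege et al. (2019).

Our final overfitting penalty follows Feldman (2016). Encoding the sample in the iterate is a technique from lower bounds for gradient descent on *nonsmooth* losses (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025). Our losses are smooth, so the instability has to come from the weights.

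## 3 Adaptive Weighted Aggregation

Fix $K\ge1$ and step sizes $\eta_l,\eta\in(0,1]$. Starting from $x^0=0$, each round sets $x_i^{t,0}=x^t$ and performs
$$
\begin{aligned}
\textbf{Client: }&\ x_i^{t,k+1}=x_i^{t,k}-\eta_l\nabla\hat f_i(x_i^{t,k}),\qquad g_i^t=\frac1K\sum_{k=0}^{K-1}\nabla\hat f_i(x_i^{t,k});\\
\textbf{Server: }&\ x^{t+1}=x^t-\eta d^t,\qquad d^t=\sum_i\lambda_i^tg_i^t .
\end{aligned}
$$
In the usual notation, $\eta=\eta_g\eta_lK$. Put $\tau=\eta T$.

**Aggregation rules.** An *adaptive rule* chooses $\lambda^t\in\Delta_N$ as an arbitrary function of all the data. Zero weights cover partial participation. The *min-norm rule* chooses $\lambda^t$ to minimize $\|d^t\|$. It is FedAWARE with full participation, full local gradients and moving-average parameter $\alpha=1$. A point $d^t$ of the convex hull of the updates is the min-norm point if and only if
$$
\langle g_i^t,d^t\rangle\ge\|d^t\|^2\quad\text{for all }i. \tag{1}
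$$

**Definition 3.1 (Diversity).** Let
$$
\nu_t=\eta\Big(\sum_i\lambda_i^t\|g_i^t\|^2\Big)^{1/2},\qquad
\delta_t=\frac{\nu_t}{\|x^{t+1}-x^t\|},\qquad V_T=\sum_{t<T}\nu_t,
$$
with $0/0=1$.

Here $\delta_t\ge1$ is the LUD of Zeng et al., evaluated at the weights actually applied. When it is finite, $V_T=\sum_{t<T}\delta_t\|x^{t+1}-x^t\|$ is the LUD-weighted path length. The server can compute both quantities.

## 4 Generalization Guarantees

### 4.1 Assumptions and Fixed Weights

**Assumption 4.1.** Every $F_i(\cdot,\xi)$ is convex, $1$-Lipschitz and $1$-smooth on $\mathbb R^d$.

**Assumption 4.2.** Every $f_\lambda$ has a minimizer $u_\lambda^*$ with $\|u_\lambda^*\|\le1$.

These hold throughout, and they imply $V_T\le\tau$. For fixed weights $p$ and $K=1$, the stability argument of Hardt et al. (2016) bounds the expected excess risk by $O(1/\tau+\|p\|_2^2\,\tau/n)$. Tuning $\tau$ gives $O(\|p\|_2/\sqrt n)$, whatever the diversity.

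### 4.2 Generalization under Adaptive Weights

**Theorem 4.1 (Every adaptive rule).** Fix $p\in\Delta_N$. With probability at least $1-1/n$, simultaneously for all weight sequences and all $T$ with $1\le\tau\le\sqrt n$,
$$
f_p(x^T)-\min f_p\ \lesssim\ \Big[\hat f_p(x^T)-\min_{\|u\|\le1}\hat f_p(u)\Big]_++\frac R{\sqrt n}+(V_T+R^2)\frac\tau n,
$$
where $R=1+\|x^T\|$.

For the min-norm rule we can also control the training error and the norm of the iterate.

**Theorem 4.2 (Min-norm rule).** With probability at least $1-1/n$, for all $T$ with $1\le\tau\le\sqrt n$ and $\eta_lK\le1/\tau$,
$$
\mathcal E(x^T)\ \lesssim\ \frac1\tau+V_T\,\frac\tau n .
$$
If also $\delta_t\le\delta$ for all $t<T$ and $\tau\le\sqrt{n/\delta}$, then $\mathcal E(x^T)\lesssim1/\tau$.

For $K=1$ the iterates do not depend on $\eta_l$, so the condition on $\eta_lK$ can be dropped.

**Why diversity appears.** The run can be replayed to accuracy $h$ from about $V_T^2/h^2$ client indices. Once these indices are fixed, deleting $m$ *random* samples moves the replay by only about $\tau\sqrt m/n$. At accuracy $h$ we therefore have a validation set of size about $(hn/\tau)^2$. It is larger than the description of the run when $h^2\ge V_T\tau/n$.

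### 4.3 Does Diversity Really Cause Overfitting?

**Theorem 4.3 (Lower bound).** There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $1\le\delta\le n^{1/3}$, there is an instance with $O(n\log n)$ clients in dimension $O(n^2)$ such that, with probability at least $c$, every run of the min-norm rule with $\eta_lK\le1$ and $\eta\le1$ satisfies:

1. $\delta_t\le\delta$ for all $t$. The same holds if diversity is computed with uniform weights.
2. $\mathcal E(x^t)\ge c\sqrt{\delta/n}\,/\log^5n$ for all $t$.

If $n$ is large and $\delta\ge\lceil2\log_2n\rceil^2$, then in addition:

3. At some round, $\tau=\tilde O(\sqrt{n/\delta})$, $V_T=\tilde O(\delta)$ and $\|x^T\|\le1$, and one client has training suboptimality $\tilde O(\delta/n)$ but population excess risk $\tilde\Omega(\sqrt{\delta/n})$.

Part 3 shows that the term $V_T\tau/n$ in Theorem 4.1 is necessary. In particular, the fixed-weight bound $\tau/n$ fails for the min-norm rule by a factor $\tilde\Omega(\delta)$.

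**Corollary 4.1.** With polynomially many clients and diversity at most $\delta$, the optimally tuned min-norm rule has worst-case Pareto excess risk
$$
\tilde\Theta\Big(\sqrt{\min\{\delta,n^{1/3}\}/n}\Big).
$$
With unrestricted diversity, its sample complexity per client is $\tilde\Theta(\varepsilon^{-3})$, whereas $O(\varepsilon^{-2})$ suffices for fixed weights.

*Proof.* For $\delta\le n^{1/3}$, apply Theorem 4.2 with $\tau\asymp\sqrt{n/\delta}$. Otherwise take $\tau\asymp n^{1/3}$ and use $V_T\le\tau$. Theorem 4.3 gives the lower bound. ∎

**Discussion: connection with FedAWARE's experiments.** These are worst-case statements about convex losses, and they do not contradict the reported gains on neural networks. They show that high diversity cannot certify generalization. Low diversity, together with low training error, does certify it.

**Limitations.** We do not treat moving averages, stochastic local gradients or non-convex losses. The logarithmic factors are not optimized. The upper bounds require diversity to be measured at the applied weights.

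## 5 Conclusion

For smooth convex losses, letting the weights depend on the data multiplies the stability bound by the LUD-weighted path length. The min-norm rule can incur this cost in full, which slows its worst-case rate from $n^{-1/2}$ to $n^{-1/3}$. Whether a similar law holds with stale updates remains open.

## A Upper Bounds

### A.1 Useful Lemmas

For convex $1$-smooth $f$, the Bregman divergence $D_f(x,u)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle$ satisfies
$$
\tfrac12\|\nabla f(x)-\nabla f(u)\|^2\le D_f(x,u)\le\tfrac12\|x-u\|^2. \tag{2}
$$
Consequently $\langle\nabla f(x)-\nabla f(u),x-u\rangle\ge\|\nabla f(x)-\nabla f(u)\|^2$, which we call cocoercivity. Write $D_i$ and $\hat D_i$ for the divergences of $f_i$ and $\hat f_i$, and $D_\lambda,\hat D_\lambda$ for their mixtures.

We use Bernstein's inequality for vectors (Pinelis, 1994). If $Z_1,\dots,Z_n$ are i.i.d. with $\|Z\|\le2$ and $\mathbb E\|Z\|^2\le\sigma^2$, then with probability at least $1-2e^{-a}$,
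$$
\|\bar Z-\mathbb EZ\|\le C\big(\sigma\sqrt{a/n}+a/n\big). \tag{3}
$$

Let $G_i$ be the map with $g_i^t=G_i(x^t)$. Let $G_i^I$ be the same map after the samples indexed by $I$ are deleted from client $i$.

**Lemma A.1 (Local updates).**

(a) $\|G_i(x)\|\le1$ and $\|G_i(x)-\nabla\hat f_i(x)\|\le\eta_lK$.

(b) $G_i$ is cocoercive. Hence, if $a\ge0$ and $\|a\|_1\le1$, then $G_a=\sum_ia_iG_i$ is cocoercive and $x\mapsto x-G_a(x)$ is nonexpansive.

(c) For any fixed data and $x$, a uniformly random $I$ of size $m\le n/2$ satisfies $\mathbb E\|G_i^I(x)-G_i(x)\|\le2\sqrt m/n$.

*Proof.* Part (a) holds because the local iterates stay within $\eta_lK$ of $x$.

For (b), let $e_k$ and $\Delta_k$ be the differences of the iterates and gradients in two local runs. Then $e_0=e_k+\eta_l\sum_{j<k}\Delta_j$ and $\langle e_k,\Delta_k\rangle\ge\|\Delta_k\|^2$. Therefore
$$
\Big\langle e_0,\sum_k\Delta_k\Big\rangle\ge\Big(1-\frac{\eta_l}2\Big)\sum_k\|\Delta_k\|^2+\frac{\eta_l}2\Big\|\sum_k\Delta_k\Big\|^2\ge\frac1K\Big\|\sum_k\Delta_k\Big\|^2 .
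$$
The statements about $G_a$ follow from Jensen's inequality.

For (c), gradient steps are nonexpansive. So $\|G_i^I(x)-G_i(x)\|$ is at most the average change of the training gradient along the original local path, which does not depend on $I$. At a fixed point, this change equals
$$
-\frac1{n-m}\sum_{j\in I}(\nabla F_i(\cdot,\xi_j)-\nabla\hat f_i).
$$
Its second moment is at most $m/(n-m)^2\le4m/n^2$. ∎

A *schedule* $P$ is a finite list of vectors $a=b(e_{i_1}+\dots+e_{i_q})$, each with $\|a\|_1\le1$ and $b\in\{\eta2^j:j\in\mathbb Z\}\cap[n^{-6},1]$. Its output $x_P$ is obtained from $0$ by applying the steps $y\leftarrow y-G_a(y)$ in order. Its *size* is the total number of indices, and its *duration* is $\sum\|a\|_1$. The logarithm of the number of schedules of size at most $k$ is $\lesssim k$.

Below we write $V=V_T$ and assume $1\le\tau\le\sqrt n$.

**Lemma A.2 (Sparse replay).** For every run and every $h\ge n^{-1/2}$, some schedule of size at most $8\tau+64V^2/h^2$ and duration at most $4\tau$ satisfies $\|x_P-x^T\|\le h$.

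*Proof.* We may assume $V>0$. Let $\pi_t$ be the least integer power of two that is at least $\eta+8V\nu_t/h^2$. If $\pi_t\ge1$, draw $\pi_t$ independent clients from $\lambda^t$. Otherwise draw one client with probability $\pi_t$, and none with the remaining probability.

Give each draw weight $\eta/\pi_t$, which lies in $[n^{-6},1]$, and call the resulting vector $a_t$. Then $\mathbb Ea_t=\eta\lambda^t$ and $\|a_t\|_1\le1$. The noise $\chi_t=G_{a_t}(x^t)-\eta d^t$ has mean zero, and
$$
\mathbb E\|\chi_t\|^2\le\nu_t^2/\pi_t\le\nu_th^2/(8V).
$$

Let $y^t$ be the iterates of this random schedule. Put $e_t=y^t-x^t$ and $\Delta_t=G_{a_t}(y^t)-G_{a_t}(x^t)$. Cocoercivity gives
$$
\|e_{t+1}\|^2=\|e_t-\Delta_t-\chi_t\|^2\le\|e_t\|^2-2\langle e_t,\chi_t\rangle+2\|\chi_t\|^2 .
$$
Hence $\mathbb E\|e_T\|^2\le h^2/4$. The expected size is at most $2\tau+16V^2/h^2$, and the expected duration is $\tau$. By Markov's inequality, all three quantities are within four times these bounds with positive probability. ∎

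**Lemma A.3 (Validation by deletion).** Let $\mathcal U_1,\mathcal U_2,\dots$ be data-independent subsets of the ball of radius $4$ with $\log|\mathcal U_k|\lesssim k$. With probability at least $1-1/(2n)$, for all runs, all $i,k$ and all $u\in\mathcal U_k$,
$$
D_i(x^T,u)\lesssim\hat D_i(x^T,u)+\frac{V\tau}n+\big(1+\|x^T-u\|^2\big)\frac{\tau+k}n .
$$

*Proof.* Put $\psi_\xi(x)=\sqrt{2D_{F_i(\cdot,\xi)}(x,u)}$. By (2), this function is $1$-Lipschitz and at most $\|x-u\|$. Write $\Pr$, $\widehat\Pr$ and $\Pr_I$ for the probability over $\xi$ drawn from $\mathcal D_i$, from the training sample, and from the samples indexed by $I$. Let $x_P^I$ be the output of $P$ after deleting $I$ from client $i$.

*The good event.* Call a set $I$ of size $m\le n/2$ *faithful* if
$$
\Pr[\psi_\xi(x_P^I)>3h]\le2\Pr\nolimits_I[\psi_\xi(x_P^I)>3h]+\tilde O(k+k')/m \tag{4}
$$
for all $k,k'$, all $u\in\mathcal U_k$, all schedules $P$ of size at most $k'$, and all powers of two $h\in[n^{-1/2},6n]$.

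For fixed $I$, the samples in $I$ are independent of $x_P^I$. By the multiplicative Chernoff bound and a union bound, $I$ is faithful except with probability $1/(8Nn^2)$. Markov's inequality and a union bound over $i,m$ then give an event of probability at least $1-1/(2n)$ on which, for every $i$ and $m$, at least three quarters of the $m$-sets are faithful. Fix data in this event.

*One scale.* Write $x=x^T$. Take $P$ from Lemma A.2 and set
$$
m=\big\lfloor\min\{n/2,(hn/(32\tau))^2\}\big\rfloor .
$$
Suppose $m\ge1$, and choose $I$ uniformly. Lemma A.1(b,c), applied along the original replay, gives $\mathbb E\|x_P^I-x_P\|\le8\tau\sqrt m/n\le h/4$. Also $\mathbb E\Pr_I[\psi_\xi(x)>h]=\widehat\Pr[\psi_\xi(x)>h]$.

By Markov's inequality, some faithful $I$ therefore satisfies both $\|x_P^I-x\|\le2h$ and $\Pr_I[\psi_\xi(x)>h]\le4\widehat\Pr[\psi_\xi(x)>h]$. Now (4) and the Lipschitz property yield
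$$
\Pr[\psi_\xi(x)>5h]\lesssim\widehat\Pr[\psi_\xi(x)>h]+\Big(k+\tau+\frac{V^2}{h^2}\Big)\Big(\frac1n+\frac{\tau^2}{n^2h^2}\Big). \tag{5}
$$
If $m=0$, then (5) is trivial because its last term is at least a constant.

*Summing the scales.* Let $h_0$ be the least power of two with $h_0^2\ge(V+1)\tau/n$. Summing over powers of two,
$$
\psi^2\le25h_0^2+100\sum_{h\ge h_0}h^2\mathbf 1[\psi>5h],\qquad \sum_hh^2\mathbf 1[\psi>h]\le\tfrac43\psi^2 .
$$
Only the $O(\log n)$ scales with $h\le\|x-u\|$ contribute. Multiply (5) by $h^2$ and sum. The lemma follows from $V\le\tau\le\sqrt n$ and $V^2\tau^2/(n^2h_0^2)\le V\tau/n$. ∎

The min-norm rule selects its own objective, so we need reference points that work for all $\lambda$ at once. Define
$$
\zeta_\lambda^2=\sum_i\lambda_i\|\nabla f_i(u_\lambda^*)\|^2 .
$$
Let $\epsilon_\lambda\le1$ be the least power of two that is at least $\max\{n^{-1/2},(\zeta_\lambda^2/n)^{1/3}\}$.

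**Lemma A.4 (Reference points).** There are sets $\mathcal U_k$ as in Lemma A.3 with the following property. With probability at least $1-1/(2n)$, every $\lambda$ has a point $u\in\mathcal U_k$, with $k\lesssim n\epsilon_\lambda$, such that
$$
\|\nabla f_\lambda(u)\|\lesssim\epsilon_\lambda,\qquad\sum_i\lambda_i\|\nabla\hat f_i(u)-\nabla f_i(u)\|^2\lesssim\epsilon_\lambda^2 .
$$

*Proof.* Fix a power of two $\epsilon\in[n^{-1/2},1]$. Put $b_j=2^{-j}/\epsilon$ for $0\le j\le\log_2(1/\epsilon)$. Consider the sequences
$$
y_0=0,\qquad y_{j+1}=\operatorname{prox}_{b_jf_{\mu_j}}(y_j),
$$
where each $\mu_j$ is the uniform distribution on a multiset of clients. Let $\mathcal U_k$ consist of $0$ and all endpoints of norm at most $4$ that are obtained, for some $\epsilon$, with total multiset size at most $k$. Then $\log|\mathcal U_k|\lesssim k$.

*Construction.* Given $\lambda$, let $p_j=\operatorname{prox}_{b_jf_\lambda}(y_j)$. Sampling from $\lambda$ shows that some multiset of size at most $1+\epsilon^{-2}\sum_i\lambda_i\|\nabla f_i(p_j)\|^2$ satisfies $\|\nabla f_{\mu_j}(p_j)-\nabla f_\lambda(p_j)\|\le\epsilon$. Since
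$$
p_j=\operatorname{prox}_{b_jf_{\mu_j}}\big(y_j+b_j(\nabla f_{\mu_j}-\nabla f_\lambda)(p_j)\big),
$$
we get $\|y_{j+1}-p_j\|\le2^{-j}$. All these points therefore stay within distance $3$ of $u_\lambda^*$.

The map $y\mapsto\nabla f_\lambda(\operatorname{prox}_{bf_\lambda}y)$ is $1/b$-Lipschitz, and its norm is at most $\|\nabla f_\lambda(y)\|$. Thus $\|\nabla f_\lambda(p_{j+1})\|\le\|\nabla f_\lambda(p_j)\|+2\epsilon$. Since $\|\nabla f_\lambda(p_0)\|\le\epsilon$, all these gradients are $\lesssim\epsilon$. Cocoercivity then gives $\sum_i\lambda_i\|\nabla f_i(p_j)\|^2\lesssim\zeta_\lambda^2+\epsilon$. So the endpoint $u_\epsilon$ satisfies
$$
\|\nabla f_\lambda(u_\epsilon)\|\lesssim\epsilon,\qquad u_\epsilon\in\mathcal U_{k_\epsilon},\qquad k_\epsilon\lesssim(\zeta_\lambda^2+\epsilon)/\epsilon^2 .
$$

*Chaining.* Write $E_i=\nabla\hat f_i-\nabla f_i$. By (3) and a union bound, with the stated probability we have $\|E_i(0)\|\lesssim n^{-1/2}$ and
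$$
\|E_i(u)-E_i(u')\|\lesssim\sigma_i\sqrt{k/n}+k/n
$$
for all $i,k$ and $u,u'\in\mathcal U_k$. Here $\sigma_i^2=\mathbb E\|\nabla F_i(u,\xi)-\nabla F_i(u',\xi)\|^2$.

Apply this to the pairs $(u_\epsilon,u_{2\epsilon})$ for $\epsilon=\epsilon_\lambda,2\epsilon_\lambda,\dots,1$, with $u_2=0$. For each pair, cocoercivity gives $\sum_i\lambda_i\sigma_i^2\lesssim\epsilon$. Moreover,
$$
\epsilon k_\epsilon\lesssim1+\zeta_\lambda^2/\epsilon_\lambda\le2n\epsilon_\lambda^2,\qquad\text{so}\qquad k_\epsilon\lesssim n\epsilon_\lambda .
$$
Each of the $O(\log n)$ pairs thus contributes $\lesssim\epsilon_\lambda$ in the norm of $L^2(\lambda)$. Take $u=u_{\epsilon_\lambda}$. ∎

### A.2 Proof of Theorem 4.1

Apply Lemma A.3 with $\mathcal U_k=\{u_p^*\}$ and $k=1$, and average over $i$ with weights $p$. The left side becomes $f_p(x^T)-\min f_p$. On the right,
$$
\hat D_p(x^T,u_p^*)\le\hat f_p(x^T)-\hat f_p(u_p^*)+R\,\|\nabla\hat f_p(u_p^*)\| .
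$$
By (3), the last norm is $\lesssim n^{-1/2}$ with probability at least $1-1/(2n)$. ∎

### A.3 Proof of Theorem 4.2

Work on the events of Lemmas A.3 and A.4. Set
$$
\beta=\eta_lK,\qquad B=\max_{t\le T}\|x^t\|,\qquad M=1+\tau^2V/n,\qquad\lambda=\frac1T\sum_{t<T}\lambda^t .
$$
Let $u$ be the reference point for $\lambda$, and write $\epsilon=\epsilon_\lambda$. Then $\|\nabla\hat f_\lambda(u)\|\lesssim\epsilon$.

**Descent.** By (1) and Lemma A.1(a), every client satisfies
$$
\hat f_i(x^{r+1})\le\hat f_i(x^r)-\tfrac\eta2\|d^r\|^2+\eta\beta\|d^r\| .
$$
Use $\|d^t\|\le1$ for $r=t$, and $\beta\|d^r\|\le\|d^r\|^2/4+\beta^2$ for $r>t$. Since $\tau\beta\le1$,
$$
\hat f_i(x^t)-\hat f_i(x^T)\ge\frac\eta2\|d^t\|^2+\frac\eta4\sum_{t<r<T}\|d^r\|^2-2\beta .
$$
Put $A_t=\sum_i\lambda_i^t\|\nabla\hat f_i(x^t)-\nabla\hat f_i(u)\|^2$. By (2),
$$
\langle d^t,x^t-u\rangle\ge\hat f_{\lambda^t}(x^t)-\hat f_{\lambda^t}(u)+A_t/2-\beta(B+4).
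$$
Expanding $\|x^{t+1}-u\|^2$ and summing over $t<T$ gives
$$
\|x^T-u\|^2+\eta\sum_tA_t+\frac{\eta^2}2\sum_tt\|d^t\|^2\le28+2B+2\tau[\hat f_\lambda(u)-\hat f_\lambda(x^T)].
$$
The bracket is at most $-\hat D_\lambda(x^T,u)+\tilde O(\epsilon)\|x^T-u\|$. Hence
$$
\|x^T-u\|^2+\eta\sum_tA_t+\eta^2\sum_tt\|d^t\|^2+\tau\hat D_\lambda(x^T,u)\lesssim Q:=1+B+\tau^2\epsilon^2 . \tag{6}
$$

**Bounding $\epsilon$ and $B$.** Consider the sequence of vectors
$$
\nabla f_i(u_\lambda^*),\quad\nabla f_i(u),\quad\nabla\hat f_i(u),\quad\nabla\hat f_i(x^t),\quad g_i^t,\quad0,
$$
and weight the pair $(t,i)$ by $\lambda_i^t/T$. The mean squared differences of consecutive vectors are $\lesssim\epsilon$, $\epsilon^2$, $Q/\tau$, $\beta^2$ and $V/\tau$. These bounds follow, in order, from cocoercivity, Lemma A.4, (6), Lemma A.1(a) and $\nu_t\le\eta$.

Thus $\zeta_\lambda^2\lesssim(Q+V)/\tau$. The definition of $\epsilon$ and $\tau^2\le n$ give $(\tau\epsilon)^3\lesssim M+Q$. Therefore $(\tau\epsilon)^3\lesssim M+B$, and
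$$
\|x^T\|^2\lesssim Q\lesssim B+M^{2/3}.
$$
Apply the same argument at the round where $B$ is attained, whose value of $M$ is no larger. If that round has $\eta t<1$, then $B\le1$ anyway. We obtain $B\lesssim M^{1/3}$, and hence
$$
Q\lesssim M^{2/3},\qquad\epsilon\lesssim M^{1/3}/\tau .
$$

**Putting together.** Convexity, Lemma A.3 and (6) give
$$
\mathcal E(x^T)\le D_\lambda(x^T,u)+\langle\nabla f_\lambda(u),x^T-u_\lambda^*\rangle\lesssim\frac Q\tau+\frac{V\tau}n+Q\Big(\frac\tau n+\epsilon\Big)\lesssim\frac M\tau .
$$
This is the first claim.

For the second, the rounds $t\le1/\eta$ have total path length at most $2$. By Cauchy–Schwarz and (6), the remaining rounds have length $\lesssim\sqrt{Q(1+\log\tau)}$. So $V\lesssim\delta M^{1/3}$. If $\tau^2\delta\le n$, then $M\lesssim1+M^{1/3}$, and therefore $M\lesssim1$. ∎

## B Lower Bound

Put $J=\lceil2\log_2n\rceil$. For convex $g$, let
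$$
\operatorname{env}g(x)=\min_y\{g(y)+\tfrac12\|x-y\|^2\}.
$$
This envelope is convex and $1$-smooth. It inherits the Lipschitz constant of $g$ and monotonicity in any coordinate. Its gradient is a subgradient of $g$ at the proximal point $x-\nabla\operatorname{env}g(x)$. If $g\ge g_0$, with equality at the proximal point of $g_0$, then the two envelopes have the same gradient at $x$.

### B.1 Small Diversity

Suppose that $\delta<J^2$ or that $n$ is bounded. Use one client on $\mathbb R$, with $\xi$ uniform on $\{\pm1\}$ and
$$
F(s,\xi)=\tfrac14\big(\xi-\tfrac1{2\sqrt n}\big)s+\tfrac12\operatorname{env}\big[(|s|-\tfrac12)_+\big].
$$
Both assumptions hold, and $\delta_t=1$. With constant probability the sample mean is at least $1/(2\sqrt n)$, so $\hat f'(0)\ge0$. The local and server maps are then nondecreasing and send $0$ into $(-\infty,0]$. All iterates are therefore nonpositive, and $\mathcal E(x^t)\ge1/(16\sqrt n)$. This proves the theorem in this case.

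From now on, $n$ is large and $J^2\le\delta\le n^{1/3}$.

### B.2 Construction

A coordinate $s$ acts as a clock. In each unit of clock time, a different group of clients has the shortest updates and controls the server. Client $0$ first records its sample. An encoder then writes a tiny checksum, successive groups of writers double it, and a decoder uses it to overfit client $0$.

**Parameters.** Let
$$
v=\frac1J\sqrt{\frac\delta n},\qquad v_r=(J+2-r)v\quad(-1\le r\le J+1),\qquad h=\sqrt v,\qquad\gamma=\frac1{n(v_0+v/2)} .
$$
Let $\rho_r=2^{r-J}h$ for $1\le r\le J$, and $\rho_{J+1}=h/J$. Then
$$
n^{-1/2}\le v\le n^{-1/3},\qquad1/n\le\gamma\le v/J,\qquad n\gamma^2\le J^{-2},\qquad\rho_1\le2n^{-2}.
$$

Client $0$ draws $\xi$ uniformly from $\Xi=[10n^2]$. All other clients have deterministic losses. With probability at least $0.9$, the sample is a set $S$ of $n$ distinct points, and we condition on this. The letter $A$ ranges over the $n$-subsets of $\Xi$.

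**Codes.** By Hoeffding's inequality and a greedy choice, $\{\pm k^{-1/2}\}^k$ contains a code of at least $e^{k/32}$ words with pairwise inner products at most $1/4$. Set
$$
m=\lceil h^2/\gamma^2\rceil,\qquad k=\lceil32m\ln(10n^3)\rceil .
$$
Each $A$ has at most $(10n^3)^m$ sets $A'$ with $|A\setminus A'|<m$. Greedy coloring therefore assigns words $w_A$ such that
$$
A\ne A',\ w_A=w_{A'}\quad\Longrightarrow\quad\gamma^2|A\setminus A'|\ge h^2 . \tag{7}
$$
Also assign distinct words $w'_A$ from a second such code, of length $O(n\log n)$. Since $m\le4J^2n^2v^3+1$, we have $k=O(n)$ and $\sqrt k\,h=O(\delta/\sqrt J)$.

The model is $x=(s,y_0,\dots,y_{J+1})$. In the corresponding blocks define
$$
q_0(A)=\gamma\mathbf 1_A,\qquad q_r(A)=\rho_rw_A\quad(1\le r\le J),\qquad q_{J+1}(A)=\rho_{J+1}w'_A .
$$

**Losses.** Define the clock terms and, for affine functions $P_A$, the selectors
$$
\phi_r(s)=-v_rs+\operatorname{env}[(v_{-1}-v_r)(r-s)_+],\qquad
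\operatorname{Sel}(a;P_A)=\operatorname{env}\max\Big\{\tfrac v2(a-s),\ \max_AP_A\Big\}.
$$
We have $\phi_r'=-v_{-1}$ for $s\le r-2Jv$, and $\phi_r'=-v_r$ for $s\ge r$. The clients are as follows.

*Client $0$ (stage $0$)* has loss
$$
\begin{aligned}
&\phi_0(s)+\operatorname{env}[v_0(s-J-2)_+]-y_{0,\xi}+\operatorname{Sel}\big(\tfrac32;\langle\mathbf 1_A,y_0\rangle/n\big)\\
&\qquad+\operatorname{env}\Big[\big(\max_{A\not\ni\xi}\langle w'_A,y_{J+1}\rangle-\rho_{J+1}/3\big)_+\Big].
\end{aligned}
$$
We call the second term the *brake* and the last term the *penalty*.

*The encoder (stage $1$)* has loss
$$
\phi_1(s)+\operatorname{Sel}\big(\tfrac12;\ \tfrac vJ\langle q_0(A),y_0\rangle-v_1\langle q_1(A),y_1\rangle\big).
$$

*The writers (stage $r$)* are indexed by $2\le r\le J$, $j\in[k]$ and $\sigma=\pm1$. With $w$ ranging over the first code, their losses are
$$
\phi_r(s)-\sigma\sqrt k\,v_r\rho_ry_{r,j}+\operatorname{env}\Big[40Jv_r\rho_r^2\Big(\max_{w:\,\sigma w_j<0}\frac{\langle w,y_{r-1}\rangle}{\rho_{r-1}}-\frac12-\frac s{20J}\Big)_+\Big].
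$$

*The decoder (stage $J+1$)* has loss
$$
\phi_{J+1}(s)+\operatorname{Sel}\big(J+\tfrac12;\ \tfrac vJ\langle q_0(A),y_0\rangle+\tfrac vJ\langle q_J(A),y_J\rangle-v\langle q_{J+1}(A),y_{J+1}\rangle\big).
$$

Each of these losses is $3$-Lipschitz. Add to each the *wall* $4\operatorname{env}[(\|x\|-2J)_+]$. The resulting losses are convex, $7$-Lipschitz and $8$-smooth, and every mixture has a minimizer of norm at most $3J$.

The rescaled losses $F(3Jx,\xi)/(100J^2)$ thus satisfy both assumptions. Rescaling preserves diversity, and a run on the rescaled losses corresponds to a run on the original ones with both step sizes multiplied by $0.09$. It suffices to analyze the original losses for all $\eta_lK\le1$ and $\eta\le1$. There are $O(n\log n)$ clients, and the dimension is $O(n^2)$.

### B.3 The Trajectory

Write $q_r=q_r(S)$. Let $\mathcal S$ be the subspace of points with $y_r=c_rq_r$ for all $r$, and let $\Pi$ be the orthogonal projection onto it. On $\mathcal S$ define
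$$
\operatorname{dev}(x)=\max_r\big|c_r-\min\{1,(s-r)_+\}\big| .
$$
Call $x\in\mathcal S$ *regular* if $0\le s\le J+3$ and $\operatorname{dev}(x)\le1/100$. The *slope* of an update is minus its $s$-component. Put $\kappa=4Jv$.

**Lemma B.1.** For all $t$, we have $x^t\in\mathcal S$, $0\le s^t\le J+2+\kappa$ and $\operatorname{dev}(x^t)=o(1)$. In every round, either all updates have slope at least $v$, or $s^t>J+2-\kappa$ and client $0$ receives all the weight.

*Proof.* We argue by induction, assuming $\operatorname{dev}\le1/200$ up to the current round.

**Step 1: only the true sample matters.** At a regular point the wall vanishes. The penalty vanishes for $\xi\in S$, because every $A\not\ni\xi$ has $\langle w'_A,w'_S\rangle\le1/4$. In a writer's maximum, every word $w\ne w_S$ gives a negative value. The word $w_S$ gives a positive value once $s\ge r$.

In each selector, $|P_A|=o(v)$. So the clock piece is strictly largest for $s\le a-1/4$, and it is strictly below $P_S$ for $s\ge a+1/4$.

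For $s\ge a-1/4$ we have $P_S\ge P_A$ for all $A$. This is immediate for client $0$. For the encoder and $A\ne S$, we have $c_0\ge1/5$ and
$$
P_S-P_A\ge\frac{v\gamma^2}{5J}-4v_1\rho_1^2>0 .
$$
For the decoder and $A\ne S$, we have $c_0,c_J\ge1/5$, and (7) gives
$$
\frac Jv(P_S-P_A)\ge c_0\gamma^2|S\setminus A|+c_Jh^2(1-\langle w_S,w_A\rangle)-\frac{3h^2}J>0 .
$$

Define *reduced* training losses by deleting the wall, the penalty, and all pieces indexed by $A\ne S$ or $w\ne w_S$. By inspection, their gradients $g$ satisfy:

- the slope of $g$ lies in $[0,2Jv]$;
- the non-clock part of $\Pi g$ has norm at most $v$, and it changes each $c_r$ at rate $O(J^2v)$;
- $g\in\mathcal S$, apart from a writer's linear term.

A writer's reduced gradient does not depend on its own block $y_r$, and a local run moves that block by at most $1$. Ignoring that block, all reduced local iterates and their proximal points are regular, since $\eta_lK\le1$ and $J^2v=o(1)$. By the envelope property stated at the start of this appendix, the true local updates equal the reduced ones.

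**Step 2: symmetry.** Call a writer *enabled* if $\sigma(w_S)_j>0$, and *disabled* otherwise. Within one stage, all enabled writers have the same projected update, and it equals their average update. The same is true of the disabled writers. So $\Pi$ maps the convex hull of the updates into itself. The min-norm point therefore lies in $\mathcal S$, and it can be computed from the projected updates.

**Step 3: clean rounds.** Call a round *clean* if $s^t\in[r,r+1-\kappa]$ for some $0\le r\le J+1$. All local iterates then have $s\in[r,r+1-2Jv]$. Let $e_s$ be the unit clock vector. We claim that
$$
d^t=\begin{cases}
-(v_0+v/2)(e_s+q_0),&r=0,\\
-v_1(e_s+q_1)+\frac vJq_0,&r=1,\\
-v_r(e_s+q_r),&2\le r\le J,\\
-v(e_s+q_{J+1})+\frac vJ(q_0+q_J),&r=J+1 .
\end{cases} \tag{8}
$$
By Step 1, this vector is the update of the single stage-$r$ client, or the average update of the enabled stage-$r$ writers. It remains to verify (1).

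Write the vector as $d=-\bar v(e_s+q)$, where $\bar v\le2Jv$ and $\|q\|\le1/J$. A client of any other stage has slope at least $\bar v+v/2$. Its update therefore satisfies
$$
\langle g_i,d\rangle/\bar v\ge\bar v+v/2-v/J\ge\bar v(1+\|q\|^2)=\|d\|^2/\bar v .
$$
A disabled stage-$r$ writer has slope $v_r+2v_r\rho_r^2$, and its projected $y_r$-component is $v_rq_r$. Hence
$$
\langle g_i,d\rangle/v_r=v_r+2v_r\rho_r^2-v_r\rho_r^2=\|d\|^2/v_r .
$$
The remaining stage-$r$ clients project to $d$ itself. This proves (8).

By (8), $c_r$ advances exactly with the clock in clean rounds. The only other changes are to $c_0$ and $c_J$, and they total $O(1/J)$ over the run.

**Step 4: the other rounds.** While $s^t\le J+2-\kappa$, the brake is off and every slope is at least $v$. Each gap between clean intervals has length $\kappa$, so crossing it takes rounds of total step size at most $\kappa/v+1=O(J)$.

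Now suppose $s^t>J+2-\kappa$. Client $0$'s selector contributes $\mathbf 1_S/n$, which cancels the training gradient of $-y_{0,\xi}$. Its update is therefore $-be_s$ for some $b\ge0$, and $b=0$ once $s^t\ge J+2+v_0$. All other slopes are at least $v$.

If $b<v$, the min-norm rule puts all the weight on client $0$, and no $c_r$ changes. If $b\ge v$, the clock advances at rate at least $v$. The clock thus never exceeds $J+2+\kappa$, and the rounds with $b\ge v$ have total step size $O(J)$.

Altogether, the non-clean rounds that change some $c_r$ have total step size $O(J^2)$. Hence
$$
\operatorname{dev}(x^{t+1})=O(1/J)+O(J^2)\cdot O(J^2v)=o(1),
$$
which closes the induction. ∎

### B.4 Proof of Theorem 4.3

**Diversity.** Since $v_r\rho_r\le2vh$, every update has norm at most
$$
(2J+1+2\sqrt k\,h)v\le\delta v/2 .
$$
By Lemma B.1, either $\|d^t\|\ge v$, or one client has all the weight and $\delta_t=1$. So $\delta_t\le\delta$. The uniform average of the updates always has slope at least $v/2$, so the uniformly weighted diversity is also at most $\delta$.

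**Excess risk.** Suppose $s^t\le J+1.6$. Increasing $s$ by $0.3$ decreases every population loss by at least $0.3v$.

Suppose instead $s^t>J+1.6$, so that $c_{J+1}\ge1/2$. Increase $s$ by $1$ and set $y_{J+1}=0$. Every client other than client $0$ gains at least $v-2v\rho_{J+1}^2\ge v/2$.

For client $0$, the terms other than the penalty do not increase, and the penalty becomes zero. Before the change, a fresh $\xi$ lies outside $S$ with probability at least $0.9$, and its penalty is then at least $\frac12(\rho_{J+1}/6)^2$. Client $0$ therefore gains at least $v/(80J^2)$.

Thus $\mathcal E(x^t)\ge v/(80J^2)$ in every round. After rescaling, this is at least $\sqrt{\delta/n}/(8000J^5)$, which proves part 2.

**Training versus test error.** Let $T$ be the first round with $s^T>J+2-\kappa$. Then $\tau=O(J/v)$, $V_T\le\tau\delta v=O(J\delta)$ and $\|x^T\|\le2J$.

Moving the clock to $J+2+\kappa$ makes client $0$'s training gradient zero, and so reaches a global minimizer of its training loss. This move changes that loss by at most $2\kappa v_0=O(J^2v^2)=O(\delta/n)$. Its population excess risk at $x^T$ is at least $v/(80J^2)$, as shown above. Rescaling gives part 3. ∎
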